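# On the dependence of the three-block ADMM on its starting point when one function is strongly convex

Claude

*Autonomous unpublished manuscript*

**Abstract** The direct extension of the alternating direction method of multipliers (ADMM) to three blocks converges if the last function is strongly convex and the penalty parameter $\beta$ is small. We ask whether it is also stable, that is, whether two runs started at distance $\delta$ stay close for all time. Let $\mu$ be the modulus of the last function, $L\le\infty$ the Lipschitz constant of its gradient, and $A_3$ its constraint operator. We prove that the worst-case separation is $O(\delta)$ if and only if
$$\beta\|A_3\|^2\le 2\mu-\tfrac23\big(\sqrt L-2\sqrt\mu\big)_+^2 .$$
No penalty satisfies this condition once $L/\mu\ge 7+4\sqrt3$. When the condition fails and $\beta\|A_3\|^2<2\mu$, the worst-case separation has the exact order $1/\sqrt{\log(1/\delta)}$. The lower bound is attained by the limits of convergent runs in dimension nine. We also construct a single model in dimension six whose computed solution is not a Hölder continuous function of the starting point.

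**Keywords** Alternating direction method of multipliers · Stability analysis · Modulus of continuity · Convex programming

## 1 Introduction

Let $\mathcal X_1,\mathcal X_2,\mathcal X_3,\mathcal Z$ be finite-dimensional Euclidean spaces. Given closed proper convex functions $\theta_i$ on $\mathcal X_i$, linear operators $A_i:\mathcal X_i\to\mathcal Z$ and $b\in\mathcal Z$, we consider the model
$$\min\Big\{\sum_{i=1}^3\theta_i(x_i)\ \Big|\ \sum_{i=1}^3A_ix_i=b\Big\}.\tag{1.1}$$
A typical instance is the decomposition of a matrix into low-rank, sparse and noise parts. For $\beta>0$, put
$$\mathcal L_\beta(x_1,x_2,x_3,z)=\sum_i\theta_i(x_i)-\Big\langle z,\sum_iA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$
The direct extension of the ADMM of [8] is
$$\begin{cases}
x_1^{k+1}=\arg\min_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,z^k),\\
x_2^{k+1}=\arg\min_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,z^k),\\
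x_3^{k+1}=\arg\min_{x_3}\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,z^k),\\
z^{k+1}=z^k-\beta\big(\sum_iA_ix_i^{k+1}-b\big).
\end{cases}\tag{1.2}$$
We call a sequence generated by (1.2) a *run*.

Two lines of work are relevant. The first concerns the convergence of (1.2). It can fail [4], even when $A_3=I$ [16]. Cai, Han and Yuan [3] proved convergence when $A_1,A_2$ are injective, $\theta_3$ is strongly convex with modulus $\mu$, and $\beta\|A_3\|^2<6\mu/17$. Tao and Yuan [14] enlarged this range, and Li, Sun and Toh [11] treated a strongly convex second block. Lin, Ma and Zhang [12] allowed every $\beta$ for a class of models in which $\theta_3$ has condition number below $1.0798$.

The second line concerns schemes that iterate a nonexpansive operator. The two-block ADMM is one [7]. So is the variant of Davis and Yin [6], which removes the penalty term from the strongly convex subproblem and requires $\beta\|A_3\|^2<2\mu$. Another variant is studied in [1]. Nonexpansiveness gives convergence and stability together: an error in the starting point, or one committed in a single iteration, is never amplified.

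For (1.2) itself, the result closest to stability that we know is [3, Lemma 5.1], which compares a run with its own shift by one step. It assumes that $\nabla\theta_3$ is $L$-Lipschitz with $L<2\mu$, although the convergence theorem of [3] needs no smoothness. This suggests the following question: *when (1.2) converges, how far apart can two nearby runs drift, and does the answer depend on $L/\mu$?*

Let $\Omega(\delta)$ be the worst-case separation of two runs that start within $\delta$ of each other and within unit distance of the solution set, over all models with $\beta\|A_3\|^2\le B$. The precise definition is (2.1). Put
$$B_*:=2\mu-\tfrac23\big(\sqrt L-2\sqrt\mu\big)_+^2\qquad(B_*=-\infty\ \text{ if }L=\infty).\tag{1.3}$$
We prove that, as $\delta\to0$,
$$\Omega(\delta)\asymp\delta\quad\text{if }B\le B_*,\qquad\qquad\Omega(\delta)\asymp\frac1{\sqrt{\log(1/\delta)}}\quad\text{if }B_*<B<2\mu.\tag{1.4}$$
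The logarithmic lower bound holds for every $B>B_*$, so $B_*$ is the exact threshold for Lipschitz stability. The two cases of (1.4) cover the whole convergence range of [3], and only the second occurs if $L/\mu\ge7+4\sqrt3\approx13.93$. In that case, determining the output to accuracy $\epsilon$ requires on the order of $\epsilon^{-2}$ correct digits of the starting point in the worst case. For a nonexpansive scheme, $O(\log(1/\epsilon))$ digits suffice.

Several ideas come from elsewhere. Inequalities between consecutive iterates, such as those of [3, Lemma 3.1], are instances of Zames–Falb multipliers [17]. It is known in control theory that such multipliers need not apply to the difference of two trajectories [10]. Attia and Koren [2] proved exponential sensitivity of the accelerated gradient method by realizing an unstable linear recursion with a convex function, and our lower bound follows this general plan. It uses convex interpolation [13, 15]. Our logarithmic upper bound doubles the time variable, in the spirit of [5, 9].

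Section 2 collects preliminaries. The Lipschitz and logarithmic upper bounds are proved in Sects. 3 and 4. Section 5 shows that both are sharp, and Sect. 6 concludes.

## 2 Preliminaries

This section defines the measure of stability and writes (1.2) in a form suited to comparing runs.

### 2.1 Notation

Fix $0<\mu<L\le\infty$ and $B>0$.

**Assumption 2.1** The operators $A_1,A_2$ are injective and $\beta\|A_3\|^2\le B$. The function $\theta_3$ is strongly convex with modulus $\mu$ and, if $L<\infty$, has an $L$-Lipschitz gradient. The set $S$ of saddle points of the Lagrangian of (1.1) is nonempty.

All subproblems of (1.2) then have unique solutions. For $w=(x_2,x_3,z)$, let
$$\|w\|_H^2:=\beta\|A_2x_2\|^2+\beta\|A_3x_3\|^2+\beta^{-1}\|z\|^2 .$$
Up to a constant factor, this is the seminorm used in [3]. We write $\operatorname{dist}_H(w,S)$ for the distance from $w$ to the $w$-parts of saddle points. Define
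$$\Omega(\delta):=\sup\ \sup_{k\ge0}\|w^k-\tilde w^k\|_H.\tag{2.1}$$
The outer supremum is over all models and penalties satisfying Assumption 2.1, and all pairs of runs with
$$\|w^0-\tilde w^0\|_H\le\delta,\qquad\operatorname{dist}_H(w^0,S)\le1,\qquad\operatorname{dist}_H(\tilde w^0,S)\le1.$$
Clearly $\Omega(\delta)\ge\delta$ for $\delta\le1$.

Replacing $(A_i,b,z,\beta)$ by $(\sqrt\beta A_i,\sqrt\beta\,b,z/\sqrt\beta,1)$ preserves the primal iterates, the seminorm and $\beta\|A_3\|^2$. **From now on $\beta=1$.** We write $\Delta f^k=f^k-f^{k-1}$ and, for finite $L$,
$$m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad g=\sqrt{\mu L}.$$
Then $r^2=m^2-g^2$, and $B_*=(8g-4m)/3$ when $L\ge4\mu$.

### 2.2 Characterization of runs

To an *arbitrary* sequence $\xi^k=(u^k,x^k,z^k)$ in $\mathcal Z\times\mathcal X_3\times\mathcal Z$ we attach
$$\begin{gathered}
c^k=A_3x^k,\qquad y^k=A_3^*z^k,\qquad v^k=z^k+u^k+c^k,\\
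a^k=-\Delta z^k-u^k-c^k,\qquad p^k=z^k+\Delta u^k+\Delta c^k,\qquad q^k=z^k+\Delta c^k.
\end{gathered}\tag{2.2}$$
These quantities are linear in $\xi$. We put $\|\xi^k\|_H^2=\|u^k\|^2+\|c^k\|^2+\|z^k\|^2$.

We identify a run with the sequence $\xi^k=(A_2x_2^k,x_3^k,z^k)$. By the optimality conditions of the subproblems, (1.2) is equivalent to
$$A_1x_1^k-b=a^k,\quad A_1^*p^k\in\partial\theta_1(x_1^k),\quad A_2^*q^k\in\partial\theta_2(x_2^k),\quad y^k\in\partial\theta_3(x^k)\qquad(k\ge1).\tag{2.3}$$
A saddle point is a constant run.

Take two runs, possibly equal, at any two times $j,k\ge1$, and let $a,p,u,q,\dots$ denote the differences of their quantities. Monotonicity of the subdifferentials gives
$$\langle p,a\rangle\ge0,\qquad\langle q,u\rangle\ge0,\qquad\langle z,c\rangle=\langle y,x\rangle\ge\mu\|x\|^2.\tag{2.4}$$
If $L<\infty$, cocoercivity of $\nabla\theta_3-\mu I$ also gives
$$r^2\|x\|^2-\|y-mx\|^2=\langle y-\mu x,Lx-y\rangle\ge0.\tag{2.5}$$

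Since $2\langle f^k,\Delta f^k\rangle=\Delta\|f^k\|^2+\|\Delta f^k\|^2$, every sequence $\xi$ satisfies
$$2\langle p^k,a^k\rangle=-\Delta\big(\|z^k\|^2+\|u^k+c^k\|^2\big)-\|\Delta v^k\|^2-2\langle z^k,u^k+c^k\rangle,\tag{2.6}$$
or equivalently
$$2\langle p^k,a^k\rangle=-\Delta\|v^k\|^2-\|\Delta v^k\|^2-2\langle z^{k-1},u^{k-1}+c^{k-1}\rangle.\tag{2.7}$$

**Lemma 2.1** *Let $\xi$ be the difference of two runs. For $k\ge1$,*
$$\|q^k+u^k\|^2\le6\|\xi^{k-1}\|_H^2,\qquad\|\xi^k\|_H^2\le15\|\xi^{k-1}\|_H^2 .$$

*Proof* By (2.2),
$$p^k+a^k=z^{k-1}-u^{k-1}-c^{k-1},\quad q^k+u^k=p^k+u^{k-1},\quad z^k+c^k=q^k+c^{k-1}.\tag{2.8}$$
By (2.4), the two summands on each left-hand side have a nonnegative inner product. Hence, successively,
$$\begin{aligned}
\|p^k\|&\le\|z^{k-1}\|+\|u^{k-1}\|+\|c^{k-1}\|,\\
(\|q^k\|^2+\|u^k\|^2)^{1/2}\le\|q^k+u^k\|&\le\|z^{k-1}\|+2\|u^{k-1}\|+\|c^{k-1}\|,\\
(\|z^k\|^2+\|c^k\|^2)^{1/2}&\le\|z^{k-1}\|+2\|u^{k-1}\|+2\|c^{k-1}\|.
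\end{aligned}$$
The Cauchy–Schwarz inequality gives both claims. □

## 3 Lipschitz stability

In this section we show that, for $B\le B_*$, a fixed quadratic form of the difference of two runs never increases. We start with an identity that is used again in Sect. 5. Put
$$s^k:=v^{k+1}-c^k=q^{k+1}+u^{k+1}.$$

**Lemma 3.1** *Every sequence $\xi$ satisfies*
$$\begin{aligned}
&\|s^k\|^2-\|s^{k-1}\|^2+2\langle p^{k+1},a^{k+1}\rangle+2\langle q^k,u^k\rangle\\
&\qquad=-\|\Delta v^{k+1}+c^k\|^2+\|c^k\|^2-\|\Delta c^k\|^2-2\langle2x^k-x^{k-1},y^k\rangle.
\end{aligned}\tag{3.1}$$

*Proof* Omit the superscript $k$ and write $D=\Delta v^{k+1}$. By (2.7) at time $k+1$, the first three terms add up to
$$-\|D\|^2-2\langle c,D\rangle-2\langle\Delta c,v\rangle+\Delta\|c\|^2-2\langle z,u+c\rangle .$$
The fourth term is $2\langle z,u\rangle+2\langle\Delta c,v-z-c\rangle$. Add these expressions, and use
$$\Delta\|c\|^2-2\langle\Delta c,c\rangle=-\|\Delta c\|^2,\qquad\langle c+\Delta c,z\rangle=\langle2x^k-x^{k-1},y^k\rangle.\qquad\square$$

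**Lemma 3.2** *Suppose Assumption 2.1 holds with $L\ge4\mu$ and $B\le B_*$. For the difference $\xi$ of two runs, let*
$$\Phi^k:=\|s^k\|^2+g\|x^k\|^2-\tfrac12\|c^k\|^2 .$$
*Then $\Phi^k\le\Phi^{k-1}$ for all $k\ge1$.*

*Proof* Write $x=x^k$, $x'=x^{k-1}$ and $y=y^k$. We have
$$\|c^k\|^2-\|\Delta c^k\|^2=\tfrac12\Delta\|c^k\|^2+\tfrac14\|c^k+c^{k-1}\|^2-\tfrac34\|\Delta c^k\|^2 .$$
Moreover $\|A_3\|^2/4\le B_*/4=(2g-m)/3$. Thus (3.1) and (2.4) yield
$$\Delta\big(\|s^k\|^2-\tfrac12\|c^k\|^2\big)\le\frac{2g-m}3\|x+x'\|^2-2\langle2x-x',y\rangle.\tag{3.2}$$
By (2.5), $r^2=(m+g)(m-g)$ and Young's inequality,
$$-2\langle2x-x',y\rangle\le-2m\langle2x-x',x\rangle+\frac{m+g}3\|2x-x'\|^2+3(m-g)\|x\|^2 .$$
After substitution in (3.2), the coefficients of $\|x\|^2$, $\langle x,x'\rangle$ and $\|x'\|^2$ are $-g$, $0$ and $g$. This is the assertion. □

**Theorem 3.1** *Suppose Assumption 2.1 holds with $B\le B_*$. Then any two runs satisfy*
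$$\sup_k\|w^k-\tilde w^k\|_H\le19\,\|w^0-\tilde w^0\|_H .$$
*In particular, $\Omega(\delta)\le19\delta$.*

*Proof* Replacing $L$ by $\max\{L,4\mu\}$ does not change $B_*$, so we may assume $L\ge4\mu$. As $B_*>0$, we have $B\le2\mu\le g<4\mu$. Let $\xi$ be the difference of the runs. Since $\|c^k\|^2\le g\|x^k\|^2$, we have $\Phi^k\ge\|s^k\|^2+\frac12\|c^k\|^2$. By (2.4) and (2.8),
$$\|\xi^{k+1}\|_H^2\le\|u^{k+1}\|^2+\|q^{k+1}+c^k\|^2\le\|u^{k+1}\|^2+3\|q^{k+1}\|^2+\tfrac32\|c^k\|^2\le3\Phi^k .$$
Also $g\|x^1\|^2\le4\langle z^1,c^1\rangle\le2\|\xi^1\|_H^2$. Lemma 2.1 therefore gives
$$\Phi^1\le8\|\xi^1\|_H^2\le120\|\xi^0\|_H^2.$$
By Lemma 3.2, $\|\xi^{k+1}\|_H^2\le360\|\xi^0\|_H^2$ for $k\ge1$. Lemma 2.1 covers $\xi^1$. □

**Remark 3.1** The pair $(s^k,x^k)$ of a run determines $w^{k+1}$ and hence all later iterates. Lemma 3.2 thus says that (1.2), written in these variables, is nonexpansive in a Euclidean norm. For $L\le4\mu$, the admissible range is $\beta\|A_3\|^2\le2\mu$.

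## 4 Logarithmic stability

In this section no smoothness is assumed, and $B<2\mu$. The letter $C$ denotes constants that depend only on $B/\mu$. For a sequence $\xi$, put
$$e^k=2c^k-c^{k-1},\qquad V^k=\|z^k\|^2+\|u^k\|^2+\|e^k\|^2,\qquad\pi^k=(q^k,u^k,z^k,c^k),$$
and define the quadratic form
$$M(q,u,z,c)=2\langle q,u\rangle+2\langle z,c\rangle-\|c\|^2 .$$
Let $\nu=2\mu/B-1>0$. By (2.4), any two runs, possibly equal, satisfy
$$M(\pi^j-\tilde\pi^k)\ge\nu\|c^j-\tilde c^k\|^2\ge0\qquad(j,k\ge1).\tag{4.1}$$

The next identity combines the monotonicity terms used in [3, Sect. 3], but keeps all remainders.

**Lemma 4.1** *Every sequence $\xi$ satisfies*
$$V^k-V^{k-1}+\|\Delta z^k\|^2+\|\Delta u^k+e^{k-1}\|^2+2\langle p^k,a^k\rangle+M(\pi^k)+M(\Delta\pi^k)=0.\tag{4.2}$$

*Proof* Omit the superscript $k$, and let
$$T=2\big(\langle p,a\rangle+\langle q,u\rangle+\langle z,c\rangle+\langle\Delta q,\Delta u\rangle+\langle\Delta z,\Delta c\rangle\big).$$
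By (2.6),
$$T=-\Delta(\|z\|^2+\|u+c\|^2)-\|\Delta z\|^2-\|\Delta u+\Delta c\|^2+2\langle\Delta c,u\rangle+2\langle\Delta^2c,\Delta u\rangle .$$
Use $\Delta\langle u,c\rangle=\langle\Delta c,u\rangle+\langle c^{k-1},\Delta u\rangle$ and $c-\Delta^2c=e^{k-1}$ to obtain
$$T=-\Delta(\|z\|^2+\|u\|^2+\|c\|^2)-\|\Delta z\|^2-\|\Delta c\|^2-\|\Delta u+e^{k-1}\|^2+\|e^{k-1}\|^2 .$$
Substituting $\Delta\|c\|^2+\|\Delta c\|^2=\|e^k\|^2-\|c\|^2-\|\Delta c\|^2$ gives (4.2). □

**Lemma 4.2** *Suppose Assumption 2.1 holds with $B<2\mu$. Every run satisfies*
$$\sum_{k\ge1}\|w^k-w^{k-1}\|_H^2\le C\operatorname{dist}_H^2(w^0,S).$$

*Proof* Let $\xi$ be the run minus a saddle point. Then $\Delta\pi^k$ is the difference of two points of the run, so (4.1) applies to both $M$-terms of (4.2) for $k\ge2$. Summing and using Lemma 2.1, we get
$$\sum_{k\ge2}\big(\|\Delta z^k\|^2+\|\Delta u^k+e^{k-1}\|^2+\nu\|c^k\|^2\big)\le V^1\le C\|\xi^0\|_H^2 .$$
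Lemma 2.1 also controls the initial terms. Hence the sums of squares of $c^k$, $e^k$, $\Delta c^k$, $\Delta u^k$ and $\Delta z^k$ are at most $C\|\xi^0\|_H^2$. Take the infimum over saddle points. □

For the difference of two nonconstant runs, $M(\Delta\pi^k)$ can be negative. We compensate by comparing the runs at all pairs of times.

**Lemma 4.3** *Suppose Assumption 2.1 holds with $B<2\mu$. For two runs, put*
$$\delta_k=\|w^k-\tilde w^k\|_H,\qquad\rho_k=\|\Delta w^k\|_H^2+\|\Delta\tilde w^k\|_H^2,\qquad\tau_N=\sum_{n\ge0}\frac{n+3}{2^n}\sum_{k=N}^{N+n}\rho_k .$$
*Then*
$$\delta_K^2\le C(\delta_N^2+\tau_N)\qquad\text{for all }K\ge N\ge1.\tag{4.3}$$

*Proof* We may assume $K>N$. For $j,k\ge1$, let
$$V_{j,k}=\|z^j-\tilde z^k\|^2+\|u^j-\tilde u^k\|^2+\|e^j-\tilde e^k\|^2,\qquad M_{j,k}=M(\pi^j-\tilde\pi^k)\ge0 .$$
Since $M$ is a quadratic form, for $j,k\ge2$ we have
$$M(\Delta\pi^j-\Delta\tilde\pi^k)=M(\Delta\pi^j)+M(\Delta\tilde\pi^k)+M_{j,k}+M_{j-1,k-1}-M_{j,k-1}-M_{j-1,k}.$$
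The first two terms on the right are nonnegative by (4.1). Applying (4.2) to the sequence $n\mapsto\xi^{j+n}-\tilde\xi^{k+n}$ at $n=0$ therefore gives
$$V_{j,k}-V_{j-1,k-1}+2M_{j,k}+M_{j-1,k-1}-M_{j,k-1}-M_{j-1,k}\le0.\tag{4.4}$$

Let $\varphi_{j,k}=2^{-|j-k|}$ if $N<j,k\le K$, and $\varphi_{j,k}=0$ otherwise. Multiply (4.4) by $\varphi_{j,k}$ and sum. The $V$-terms telescope along diagonals. For $N\le j,k\le K$, the coefficient of $M_{j,k}$ is
$$2\varphi_{j,k}+\varphi_{j+1,k+1}-\varphi_{j,k+1}-\varphi_{j+1,k}.$$
There are three cases.

- If $N<j,k<K$, the coefficient is at least $(3-\frac52)\varphi_{j,k}\ge0$.
- If $\min\{j,k\}>N$ and $\max\{j,k\}=K$, at most one subtracted weight is nonzero, and it is at most $2\varphi_{j,k}$. The coefficient is again nonnegative.
- If $\min\{j,k\}=N$, the coefficient is at least $-2\cdot2^{-|j-k|}$.

Dropping nonnegative terms, we obtain
$$V_{K,K}\le\sum_{n\ge0}2^{-n}\big(V_{N,N+n}+2M_{N,N+n}+V_{N+n,N}+2M_{N+n,N}\big).\tag{4.5}$$

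By definition,
$$V_{j,k}+2M_{j,k}\le C\big(\|w^j-\tilde w^k\|_H^2+\|w^{j-1}-\tilde w^{k-1}\|_H^2\big).$$
For $\{j,k\}=\{N,N+n\}$, each of these two differences equals $w^N-\tilde w^N$ plus at most $n+2$ signed increments with indices in $[N,N+n]$. The Cauchy–Schwarz inequality and (4.5) now give $V_{K,K}\le C(\delta_N^2+\tau_N)$ for every $K>N$.

This bounds the differences in $z$, $u$ and $e$. Finally, $c^K=(e^K+c^{K-1})/2$, so by induction
$$\|c^K-\tilde c^K\|\le\max\Big\{\delta_N,\ \max_{N<k\le K}\|e^k-\tilde e^k\|\Big\}.$$
This proves (4.3). □

**Theorem 4.1** *Suppose Assumption 2.1 holds with $B<2\mu$, and let two runs start within distance $R$ of $S$. For every integer $t\ge1$,*
$$\sup_k\|w^k-\tilde w^k\|_H\le C\Big(4^t\|w^0-\tilde w^0\|_H+\frac R{\sqrt t}\Big).\tag{4.6}$$
*Consequently, $\Omega(\delta)\le C/\sqrt{\log(1/\delta)}$ for $0<\delta\le\frac12$.*

*Proof* By Lemma 4.2,
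$$\sum_{N\ge1}\tau_N\le\sum_{n\ge0}\frac{(n+3)(n+1)}{2^n}\sum_{k\ge1}\rho_k\le CR^2 .$$
Choose $N\le t$ with $\tau_N\le CR^2/t$. Lemma 2.1 gives $\delta_k\le4^t\delta_0$ for $k\le N$, and (4.3) covers $k>N$. This proves (4.6). For the last claim, take $R=1$ and $t=\lceil\frac12\log_4(1/\delta)\rceil$, so that $4^t\delta\le4\sqrt\delta$. □

## 5 Sharpness

In this section $B>B_*$, and constants may depend on $\mu$, $L$ and $B$. We construct two runs of the form $(\xi,\pm\xi')$. The *perturbation* $\xi'$ starts exponentially small, grows, and leaves a permanent displacement. The *carrier* $\xi$ separates the points visited at different times, so that fixed convex functions can generate both runs.

### 5.1 Realizing prescribed sequences as runs

For a sequence $\xi$ and an operator in the role of $A_3$, define three *pairs*
$$(X_1,G_1)=(a,p),\qquad(X_2,G_2)=(u,q),\qquad(X_3,G_3)=\Big(x-\frac{y-\mu x}{L-\mu},\ y-\mu x\Big),\tag{5.1}$$
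with $X_3=x$ if $L=\infty$. The pairs at time $k$ are linear in $(\xi^k,\xi^{k-1})$.

**Lemma 5.1** *Let $A,A'$ be linear operators on Euclidean spaces $\mathcal E,\mathcal E'$. For $n$ in a nonempty index set, let $\xi_n$ and $\xi_n'$ be convergent sequences for $A$ and $A'$, respectively. Index their pairs by $t=(n,k)$, $k\ge1$. Suppose that the pairs are uniformly bounded, and that there are bounded numbers $F_i^t$ such that, for $i=1,2,3$ and all $t'\ne t$,*
$$\langle G_i'^{\,t},X_i'^{\,t}\rangle\ge0,\qquad|\langle G_i'^{\,t},X_i'^{\,t'}\rangle|\le F_i^{t'}-F_i^t-\langle G_i^t,X_i^{t'}-X_i^t\rangle=:D_i(t',t).\tag{5.2}$$
*Then there is a model on $\mathcal E\times\mathcal E'$, with $A_1=A_2=I$, $A_3=\operatorname{diag}(A,A')$ and $b=0$, of which all the sequences $(\xi_n,\pm\xi_n')$ are runs. Their limits are saddle points. The $\theta_i$ are finite-valued, and $\theta_3$ is as in Assumption 2.1.*

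*Proof* Define
$$h_i(X,X')=\sup_{t,\ \sigma=\pm1}\big\{F_i^t+\langle G_i^t,X-X_i^t\rangle+\langle\sigma G_i'^{\,t},X'-\sigma X_i'^{\,t}\rangle\big\}.$$
This function is finite and convex. By (5.2), every term of the supremum is at most $F_i^{t'}$ at the point $(X_i^{t'},\pm X_i'^{\,t'})$. The term with index $t'$ and matching sign attains this value. Hence
$$(G_i^{t'},\pm G_i'^{\,t'})\in\partial h_i(X_i^{t'},\pm X_i'^{\,t'}).$$

Put $\theta_1=h_1$, $\theta_2=h_2$ and
$$\theta_3(x)=\frac\mu2\|x\|^2+\min_\zeta\Big\{h_3(\zeta)+\frac{L-\mu}2\|x-\zeta\|^2\Big\},$$
where the minimum is read as $h_3(x)$ if $L=\infty$. For finite $L$, the minimum is a Moreau envelope, so it is convex with an $(L-\mu)$-Lipschitz gradient. If $G_3\in\partial h_3(X_3)$, then (5.1) shows that the minimizer is $X_3$ and the gradient of the envelope is $G_3$. In both cases, $y\in\partial\theta_3(x)$.

Thus (2.3) holds with $x_1^k=a^k$ and $x_2^k=u^k$. Subdifferentials have closed graphs, so passing to the limit in (2.3) shows that the limits are saddle points. □

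### 5.2 A growing perturbation

The threshold $B_*$ enters through the following lemma.

**Lemma 5.2** *There are a diagonal operator on $\mathbb R^4$ with squared norm $B$ and a bounded sequence $\xi$ such that $\langle G_i^k,X_i^k\rangle\ge2$ for all $k$ and $i=1,2,3$.*

*Proof* We first find $x=(x_{\rm I},x_{\rm II})$ and $y=(y_{\rm I},y_{\rm II})$ in $\mathbb R^2$ with
$$\Psi:=\langle y-\mu x,x\rangle-\frac{\|y-\mu x\|^2}{L-\mu}>0,\qquad\Gamma:=\frac B2x_{\rm I}^2-x_{\rm I}y_{\rm I}-3x_{\rm II}y_{\rm II}>0.\tag{5.3}$$
Since $\Psi$ is nondecreasing in $L$ and $B_*\to-\infty$ as $L\to\infty$, it suffices to treat finite $L$. Then $\Psi>0$ means $\|y-mx\|<r\|x\|$. It is enough to achieve $\Gamma>0$ with $x\ne0$ and $\|y-mx\|=r\|x\|$, because $y$ can then be moved slightly towards $mx$.

If $L\le4\mu$, take $x=(1,0)$ and $y=(\mu,0)$. Then $\Gamma=(B-B_*)/2>0$.

If $L>4\mu$, let $\varrho=(4m/g-5)/9>0$, and take
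$$x=(1,\sqrt\varrho),\qquad n=(1,3\sqrt\varrho),\qquad y=mx-r\|x\|\frac n{\|n\|}.$$
Here $\|x\|\|n\|=4r/(3g)$ and $\langle n,x\rangle=(4m/g-2)/3$. Therefore
$$\Gamma=\frac B2-\langle n,y\rangle=\frac B2+\frac{2m}3-\frac{4(m^2-r^2)}{3g}=\frac{B-B_*}2>0 .$$

Next identify $\mathbb R^2$ with $\mathbb C$. Given real numbers $x,y$, a number $\chi>0$ and $\omega\in(0,\pi]$, let the operator be multiplication by $\chi$, and consider
$$\xi^k=e^{\mathrm i\omega k}(u,x,z),\qquad z=\frac y\chi,\qquad u=\frac{\chi x}{1-e^{\mathrm i\omega}}-z-\chi x .$$
For this sequence $\Delta v^{k+1}+c^k=0$. Moreover, $\|s^k\|$ and the products $\langle G_i^k,X_i^k\rangle$ are independent of $k$. Lemma 3.1 gives
$$\langle p^k,a^k\rangle+\langle q^k,u^k\rangle=(\cos\omega-\tfrac12)\chi^2x^2-(2-\cos\omega)xy.\tag{5.4}$$

Take the direct sum of two such sequences. The first uses $(x_{\rm I},y_{\rm I})$, $\chi=\sqrt B$ and a small $\omega$. The second uses $(x_{\rm II},y_{\rm II})$, $\omega=\pi$ and a small $\chi<\sqrt B$; it is real. As the two small parameters tend to zero, the sum of the right-hand sides of (5.4) tends to $\Gamma$. Fix them so that this sum is positive. The third product equals $\Psi>0$.

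Add a fourth coordinate, with zero operator and the constant sequence $(u,x,z)=(\varsigma,0,1)$. It contributes $-\varsigma$, $\varsigma$ and $0$ to the three products. Choose $\varsigma$ so that the first two products become equal, and hence positive. Scaling the whole sequence finishes the proof. □

For an integer $N\ge1$ and $\eta>0$, write
$$\alpha_k=\exp\big(-\eta\operatorname{dist}(k,[N,2N])\big).$$

**Lemma 5.3** *There are a diagonal operator $A'$ on $\mathbb R^5$ with $\|A'\|^2=B$, and constants $\eta,C_0>0$, such that for every $N\ge1$ some sequence $\xi_N'$ has the following properties.*

*(a) Its initial point has Euclidean norm and $H$-seminorm at most $C_0e^{-\eta N}$. It converges to a point $(u,0,0)$ with $\|u\|=\sqrt N$.*

*(b) For $j,k\ge1$ and $i=1,2,3$, its pairs satisfy*
$$\langle G_i^k,X_i^k\rangle\ge0,\quad|\langle G_i^k,X_i^j\rangle|\le C_0\alpha_k,\quad\|G_i^k\|\le C_0\alpha_k,\quad\|X_i^k\|\le C_0\sqrt N .$$

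*Proof* In the first four coordinates take $\alpha_k\xi^k$, with $\xi$ from Lemma 5.2. Since $\xi$ is bounded and $|\log(\alpha_{k-1}/\alpha_k)|\le\eta$, the new pairs divided by $\alpha_k$ differ from those of $\xi$ by $O(\eta)$, uniformly in $k$ and $N$. Fix $\eta$ so small that all three products are at least $\alpha_k^2$. The new pairs have norm $O(\alpha_k)$.

In the fifth coordinate take the zero operator, $x^k=z^k=0$, and
$$u^k=N^{-1/2}\min\{(k-N)_+,N\}.$$
There $X_2^k=-X_1^k=u^k\in[0,\sqrt N]$ and $G_2^k=G_3^k=X_3^k=0$. Also $G_1^k=N^{-1/2}$ for $N<k\le2N$, and $G_1^k=0$ otherwise. The contribution of this coordinate to $\langle G_1^k,X_1^j\rangle$ thus lies in $[-1,0]$, and it vanishes unless $\alpha_k=1$. Both (a) and (b) follow. □

### 5.3 The matching lower bound

Fix $\mu'\in(\mu,L)$. The carrier for the sharp bound is a slowly contracting spiral.

**Lemma 5.4** *There is $\gamma_0>0$ with the following property. For all large $N$, the operator $A=\sqrt{\mu'/N}\,I$ on $\mathbb R^4$ admits a sequence $\xi^k\to0$ with $\|\xi^0\|_H\le\frac34$, and bounded numbers $F_i^k$, such that*
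$$D_i(j,k)\ge\gamma_0N^{-2}e^{-8k/N}\qquad(j\ne k,\ i=1,2,3).$$

*Proof* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $(\cdot|\cdot)$ be the Hermitian product, linear in its first argument. Put
$$\varepsilon=N^{-1/2},\qquad\lambda=e^{-4\varepsilon^2+\mathrm i\varepsilon},\qquad d=1-\lambda^{-1}.$$
Then $\operatorname{Re}d=-\frac72\varepsilon^2+O(\varepsilon^4)$ and $\operatorname{Im}d=\varepsilon+O(\varepsilon^3)$. Consider $\lambda^k(u,x,z)$ with
$$z=(1,0),\qquad x=\frac{\varepsilon z}{\sqrt{\mu'}},\qquad u=\Big(\frac{\varepsilon^2}{1+\bar d\varepsilon^2},\ h\Big),$$
where $h\ge0$ is chosen below. On this sequence $\Delta$ is multiplication by $d$, so its pairs have the form $\lambda^k(X_i,G_i)$. Let $P_i=(G_i|X_i)$.

We have $c=\varepsilon^2z$ and $y=\mu'x$. Hence $P_3$ is a fixed positive multiple of $\varepsilon^2$. Since $q=(1+d\varepsilon^2)z$, we also have $P_2=\varepsilon^2$.

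Write $\sigma=u+c=(\sigma_1,h)$, so that $\sigma_1=2\varepsilon^2+O(\varepsilon^5)$. Then
$$P_1=(z+d\sigma\,|-dz-\sigma)=-\bar d-\bar\sigma_1-|d|^2\sigma_1-d\|\sigma\|^2 .$$
For large $N$, we can choose $h$ so that
$$\|\sigma\|^2=1+(1-|d|^2)\frac{\operatorname{Im}\sigma_1}{\operatorname{Im}d}=1+O(\varepsilon^4).$$
This makes $P_1$ real, with $P_1=5\varepsilon^2+O(\varepsilon^4)$.

All three $P_i$ are now real and at least a fixed positive multiple of $\varepsilon^2$. With $F_i^k=\frac12P_i|\lambda|^{2k}$, we get
$$D_i(j,k)=\tfrac12P_i|\lambda^j-\lambda^k|^2 .$$
Let $n=|j-k|\ge1$. If $n\varepsilon\le1$, then $|1-\lambda^n|\ge\sin(n\varepsilon)\ge\varepsilon/2$. Otherwise $|1-\lambda^n|\ge1-e^{-4\varepsilon}\ge\varepsilon/2$. Thus $|\lambda^j-\lambda^k|\ge\frac\varepsilon2|\lambda|^k$, which gives the required bound on $D_i$.

The initial seminorm tends to $\sqrt2$ as $N\to\infty$. We finish by dividing the sequence by $2$ and the numbers $F_i^k$ by $4$. □

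**Theorem 5.1** *Let $B>B_*$. There is $\gamma>0$ such that the following holds for every sufficiently small $\delta>0$. Some model with $\mathcal X_i=\mathcal Z=\mathbb R^9$ satisfies Assumption 2.1 and has two convergent runs, starting within unit distance of $S$, for which*
$$\|w^0-\tilde w^0\|_H\le\delta,\qquad\|w^\infty-\tilde w^\infty\|_H\ge\frac\gamma{\sqrt{\log(1/\delta)}}.$$
*In particular, $\Omega(\delta)\ge\gamma/\sqrt{\log(1/\delta)}$.*

*Proof* Take $N=\lceil\eta^{-1}\log(1/\delta)\rceil$. For small $\delta$, we have $N\ge8/\eta$ and $\mu'/N\le B$. The first inequality implies $\alpha_k\le e^{16}e^{-8k/N}$.

Let $\xi$ be the carrier of Lemma 5.4. Use the perturbation $(\vartheta/N)\xi_N'$, where $\vartheta>0$ and $\vartheta^2=\gamma_0e^{-16}/C_0$. By Lemma 5.3(b), its cross products are bounded by
$$\vartheta^2N^{-2}C_0\alpha_k\le\gamma_0N^{-2}e^{-8k/N}\le D_i(j,k).$$
Lemma 5.1 therefore realizes $(\xi,\pm(\vartheta/N)\xi_N')$ as runs of a model with $\|A_3\|^2=B$.

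For large $N$, their initial distance is at most $2\vartheta C_0N^{-1}e^{-\eta N}\le\delta$. Each starts within $\frac34+o(1)$ of its limit, which is a saddle point. The two limits are at distance $2\vartheta/\sqrt N$. □

Theorems 3.1, 4.1 and 5.1 together prove (1.4).

**Remark 5.1** For $L=\infty$, the example does not depend on an ill-conditioned $A_3$. Replace $A_3$ by $\sqrt B\,I$, and $\theta_3$ by
$$\hat\theta_3(\zeta)=\inf\{\theta_3(x)\mid A_3x=\sqrt B\,\zeta\}.$$
This function is closed and proper because $\theta_3$ is coercive. It is $\mu$-strongly convex because $\|A_3\|^2=B$. The sequences $(x_1^k,x_2^k,A_3x_3^k,z^k)$ do not change. After undoing the normalization and rescaling $x_1,x_2$, we obtain examples with $A_1=A_2=A_3=I$ for every $\beta>0$.

### 5.4 Failure of Hölder continuity on a single model

The model in Theorem 5.1 depends on $\delta$. A different carrier accommodates all the perturbations at once.

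**Theorem 5.2** *Let $B>B_*$. There is one model with $\mathcal X_i=\mathcal Z=\mathbb R^6$, satisfying Assumption 2.1 and having $0\in S$, with the following property. For all large $N$, it has two convergent runs whose starting points tend to $0$ as $N\to\infty$ and which satisfy*
$$\|w_N^0-\tilde w_N^0\|\le e^{-\eta N},\qquad\|w_N^\infty-\tilde w_N^\infty\|=2N^{-21/2}.$$
*Hence the limit of a run is not a Hölder continuous function of its starting point, with any exponent, on any neighborhood of $0$.*

*Proof* On $\mathcal E=\mathbb R$, take $A=\sqrt B$ and the curve $\xi(t)$ given by
$$u(t)=\frac1t,\qquad z(t)=\frac1{2t^2},\qquad x(t)=\frac{\sqrt B}{\mu'}z(t).$$
Form its pairs using $\Delta f(t)=f(t)-f(t-1)$. They are rational functions, and
$$a=-\frac1t+O(t^{-2}),\qquad p=-\frac1{2t^2}+O(t^{-3}),\qquad q=\frac1{2t^2}+O(t^{-3}).$$
Since $y=\mu'x$, the functions $X_3,G_3$ are positive multiples of $t^{-2}$. Expansions of rational functions can be differentiated. So on some interval $[t_0,\infty)$, the derivatives $\dot X_i$ and $\dot G_i$ have a common constant sign, and their absolute values are at least a positive multiple of $t^{-3}$.

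The functions $F_i(t)=\int_{t_0}^tG_i\dot X_i$ are bounded. For some $\gamma_1>0$ and all $t,t'\ge t_0$,
$$D_i(t',t)=\int_t^{t'}\!\!\int_t^\tau\dot G_i(\tau')\dot X_i(\tau)\,d\tau'\,d\tau\ge\gamma_1t^{-6}\min\{|t'-t|,1\}^2.\tag{5.5}$$

For each $N\ge N_0$, where $N_0$ is large, use the carrier $k\mapsto\xi(N+\frac1N+k)$ and the perturbation $N^{-11}\xi_N'$. Identify the index $(N,k)$, $k\ge1$, with the time $t=N+\frac1N+k$. Any other such time $t'$ satisfies
$$|t'-t|\ge\frac1{N(N+1)}\ge t^{-2}.$$
Thus (5.5) gives $D_i(t',t)\ge\gamma_1t^{-10}$.

By Lemma 5.3(b), the scaled perturbations satisfy $\|X_i'^{\,t'}\|\le1$ and $\|G_i'^{\,t}\|\le C_0N^{-11}\alpha_k$. Moreover,
$$\alpha_k(t/N)^{10}\le\sup_{j\ge0}e^{-\eta j}(4+j)^{10}<\infty .$$
Hence $|\langle G_i'^{\,t},X_i'^{\,t'}\rangle|\le CN^{-1}t^{-10}$, and (5.2) holds if $N_0$ is large enough.

Lemma 5.1 realizes all these pairs of runs in one model. The stated distances follow from Lemma 5.3(a). The limits are saddle points tending to $0$, so $0\in S$. □

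**Remark 5.2** If $B_*<B<6\mu/17$, every run of this model converges by [3, Theorem 3.1]. By Theorem 4.1, the limit depends continuously on the starting point. It is nevertheless not Hölder continuous near the saddle point $0$.

## 6 Conclusions

We have determined how sensitive the direct extension of ADMM is to its starting point when the last function is strongly convex. Lipschitz stability holds exactly for $\beta\|A_3\|^2\le B_*$. Once $L/\mu\ge7+4\sqrt3$, reducing the penalty restores convergence but cannot restore Lipschitz, or even Hölder, stability over the class of models. For $B_*<B<2\mu$, the worst-case modulus of continuity has the exact order $1/\sqrt{\log(1/\delta)}$.

Two questions remain. When $B>B_*$ and $B\ge2\mu$, we have proved only the lower bound. Also, we have not determined the worst modulus that a single finite-dimensional model can have; the exponent $21/2$ in Theorem 5.2 was not optimized.
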